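# Recovery Guarantees below the Optimistic Sample Size for Two-Layer Tanh Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic sample size is the least number of samples from which a linearized model recovers a target function. For a two-layer tanh network with $k$ neurons on $\mathbb R^d$ it equals $k(d+1)$, and it has been proposed as a floor for all stronger forms of recovery. We show that the true floor is far lower and determine it asymptotically. For every target with weights in general position, and at every model width, local recovery by the nonlinear network requires $(1+O(d^{-1/2}))\max(k,d)$ well-chosen samples. When $k\le d$, the answer lies between $d+1$ and $d+3$. At width $k$, the number of samples needed to make the target the only interpolant is $\Theta(k+d)$. This disproves the conjecture that local linear recovery at overparameterization is necessary for stronger guarantees.

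**Keywords:** recovery at overparameterization, optimistic sample size, local and global recovery, dual certificate.

## 1 Introduction

How few samples can determine a neural network under the most favorable conditions? Y. Zhang et al. (2024) answer this question for *local linear recovery* (LLR). One chooses the best dataset and the best parameter representing the target, and asks that the model linearized at that parameter have a unique interpolant. The least sufficient number of samples is the *optimistic sample size*. For a two-layer tanh target with $k$ neurons and $d$ inputs, they prove that it is $k(d+1)$ at every model width $m\ge k$.

They regard LLR as the weakest kind of recovery. In particular, they conjecture after their Corollary 5 that no stronger guarantee, such as local or global recovery, can hold at overparameterization unless LLR does. Parameter counting supports this view, since the target has $k(d+1)$ degrees of freedom.

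We keep their freedom to choose the dataset and the parameter, and remove only the linearization. The answer changes from the product of $k$ and $d$ to their maximum. The reason is that one real equation such as $\|v\|^2=0$ can determine many unknowns, although its linearization determines none. We show how to choose inputs so that the interpolation conditions contain such an equation. The labels are the true values of the target, and no regularizer is used.

We make three contributions, the first two for all targets with weights in general position.

(i) The least sample size for local recovery lies between $d+1$ and $d+3$ if $k\le d$, and between $k+1$ and $k+6\sqrt k+7k/(d-1)+7$ if $k>d$. This holds at every width $m\ge k$ (Theorem 2).

(ii) At width $k$, the least sample size for global recovery lies between $k+d$ and $18k+5d+13$ (Theorem 3). The conjecture therefore fails even for global recovery.

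(iii) For the convolutional example of Y. Zhang et al. (2024), the optimistic sample sizes of fully-connected and convolutional networks differ by a factor of about $775$. Their least sample sizes for local recovery differ by a factor below $1.17$ (Corollary 2).

Our datasets are necessarily special. Proposition 2 shows that $k(d+1)$ remains a lower bound for almost every dataset, and for Lipschitz-stable recovery from any dataset.

## 2 Related works

The optimistic estimate was introduced by Y. Zhang et al. (2023) and developed into the LLR theory by Y. Zhang et al. (2024). L. Zhang et al. (2023) study recovery without linearization. For a class of analytic activations, they give sample sizes at which generic inputs separate branches of the target set from the other global minima. Our local recovery is the pointwise version of their separation property.

For an analytic model with $M$ parameters, $2M+1$ generic samples distinguish all its functions, and $M+1$ suffice for a fixed target (Sontag, 2002; Amir et al., 2023; Sarangi et al., 2026). Grohs and Trödler (2026) characterize when deep tanh networks have full rank and derive stable recovery from $2M+1$ samples. Xia and Xu (2025) consider target-dependent samples, as we do, and use $(2k+2)kd$ of them for ReLU networks. Our global sample size is the size of a smallest teaching set in the sense of Goldman and Kearns (1995). Liu and Zhu (2016) obtain very small teaching sets for linear learners by exploiting a regularizer. We know of no earlier guarantee for unregularized tanh networks with fewer than $k(d+1)$ samples.

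Several of our ideas have precedents. A bar framework can be rigid without being infinitesimally rigid, and a stress can certify this (Connelly and Whiteley, 1996). Polygons can likewise be determined by fewer measurements than their degrees of freedom (Borisov et al., 2010). Our certificates are local versions of those used to recover sparse measures (de Castro and Gamboa, 2012; Candès and Fernandez-Granda, 2014). Isolating a group of points by a hyperplane through them goes back to Baum (1988). We use that device with inputs and weights exchanged. What is new here is the construction of certificates of nearly minimal size and the passage from local to global recovery.

## 3 Theory of recovery without linearization

### 3.1 Assumptions and definitions

**Assumption.** (i) The model is $f_\theta(x)=\sum_{l=1}^m a'_l\tanh(w_l'^{\top}x)$ on $\mathbb R^d$, with $d\ge2$. It has $M=m(d+1)$ parameters $\theta=(a'_l,w'_l)_{l=1}^m$.

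(ii) The target is $f^*(x)=\sum_{i=1}^k a_i\tanh(w_i^\top x)$, where $1\le k\le m$, $a_i>0$, $w_i\ne0$, and $w_i\ne\pm w_j$ for $i\ne j$. Since tanh is odd, every nonzero function of the model has this form.

(iii) The data are $S=\{(x_j,f^*(x_j))\}_{j=1}^n$.

We write $[k]=\{1,\dots,k\}$ and $\theta^\circ=(a_i,w_i)_{i=1}^k$. The *target set* is $\mathcal M_{f^*}=\{\theta:f_\theta=f^*\}$. An *interpolant* is a parameter that fits $S$ exactly, that is, a global minimizer of the empirical loss. *Overparameterization* means $n<M$. The weights are in *general position* if every set of at most $d$ of the $w_i$ is linearly independent. This holds for almost every target.

**Definition 1 (recovery guarantees and their sample sizes).**

(a) $f^*$ has a *local recovery guarantee* from $S$ if some $\theta^*\in\mathcal M_{f^*}$ has a neighborhood in which every interpolant belongs to $\mathcal M_{f^*}$.

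(b) $f^*$ has a *global recovery guarantee* from $S$ if every interpolant belongs to $\mathcal M_{f^*}$.

The least sizes of such datasets are the *local sample size* $N^{\rm loc}_m(f^*)$ and the *global sample size* $N^{\rm glob}_m(f^*)$.

**Remark 1 (gradient flow).** Under (a), gradient flow on the squared loss $L_S$ recovers $f^*$ from every initialization near $\theta^*$. Indeed, the inequality of Łojasiewicz (1963) gives $\|\nabla L_S\|\ge cL_S^{\alpha}$ near $\theta^*$, with $c>0$ and $0<\alpha<1$. Along the flow, $-\frac{d}{dt}L_S^{1-\alpha}\ge c(1-\alpha)\|\dot\theta\|$. A trajectory starting close to $\theta^*$ is therefore short and converges to a nearby critical point, where the same inequality forces $L_S=0$.

We use the following results of Y. Zhang et al. (2024, Proposition 2, Corollary 4 and Theorem 5).

**Proposition 1 (linear independence and optimistic sample size).**

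(i) In any dimension, if $v_1,\dots,v_r$ are nonzero and distinct up to sign, then the functions $\tanh(v_i^\top x)$ and the coordinates of the functions $\tanh'(v_i^\top x)\,x$ are jointly linearly independent.

(ii) For almost all inputs, the Jacobian of the $n$ outputs of the width-$k$ network at $\theta^\circ$ has rank $\min(n,k(d+1))$.

(iii) The optimistic sample size of $f^*$ is $k(d+1)$ for every $m\ge k$.

We also need a standard perturbation lemma.

**Lemma 1 (persistence of zeros).** Let $\Psi$ be a $C^1$ map between Euclidean spaces, defined near $\pi_0$, with $\Psi(\pi_0)=0$ and $D\Psi(\pi_0)$ surjective. Suppose continuous maps $\Psi_R$ converge to $\Psi$ uniformly near $\pi_0$ as $R\to\infty$. Then for large $R$ they have zeros $\pi_R$ with $\pi_R\to\pi_0$.

*Proof.* Let $B$ be a right inverse of $D\Psi(\pi_0)$. For each sufficiently small closed ball about $0$, the map $y\mapsto y-\Psi_R(\pi_0+By)$ sends the ball into itself once $R$ is large. Apply Brouwer's fixed point theorem. ∎

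### 3.2 General lower bounds

**Lemma 2 (reduction to width $k$).** For every $\theta^*\in\mathcal M_{f^*}$, there is a continuous output-preserving map from width-$k$ parameters to width-$m$ parameters that sends $\theta^\circ$ to $\theta^*$. Consequently, a local recovery guarantee at any width implies that $\theta^\circ$ is isolated among the width-$k$ interpolants.

*Proof.* By Proposition 1(i), the neurons of $\theta^*$ with weight $\pm w_i$ add up to $a_i\tanh(w_i^\top x)$, and the remaining neurons add up to zero. Move the weights in the $i$th group together, and absorb any change of $a_i$ into one output weight of that group. This defines the map. The consequence follows because $\theta^\circ$ is the only width-$k$ representation of $f^*$ near $\theta^\circ$, again by Proposition 1(i). ∎

**Theorem 1 (lower bounds).** For every target and every $m\ge k$,
$$N^{\rm loc}_m(f^*)\ge\max(k,d)+1,\qquad N^{\rm glob}_m(f^*)\ge\max\Big\{m+d,\ \Big\lfloor\frac{m-k}2\Big\rfloor(d+1)\Big\}.$$

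*Proof.* For the local bound, we show that $\theta^\circ$ is not isolated when $n\le\max(k,d)$.

Suppose $n\le k$. If the matrix $[\tanh(w_i^\top x_j)]$ has rank below $k$, we can vary the output weights without changing the fit. Otherwise it is square and invertible, so we can vary the input weights and solve for the output weights.

Suppose $n\le d$. If the inputs do not span $\mathbb R^d$, move $w_1$ orthogonally to them. Otherwise they form a basis. For each $a_1'$ near $a_1$, we can then solve $w_1'^\top x_j=\operatorname{artanh}(a_1\tanh(w_1^\top x_j)/a_1')$ for $w_1'$.

For the global bounds, suppose $S$ gives a global guarantee. We may assume that the inputs are nonzero and distinct up to sign. As above, $X=[x_1,\dots,x_n]$ has rank $d$. Proposition 1(i), with inputs and weights exchanged, shows that the vectors $\tanh(X^\top v)$ with $v\ne\pm w_1$ span $\mathbb R^n$. Choose $n-d$ of them that span a complement of $X^\top\mathbb R^d$. As $R\to\infty$, the map
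$$(w,c)\mapsto R\tanh(X^\top w/R)+\sum_{l=1}^{n-d}c_l\tanh(X^\top v_l)$$
converges locally uniformly to a linear isomorphism. By Lemma 1, for large $R$ it attains the label vector with $w$ bounded. This gives an interpolant with $n-d+1$ neurons, none of which has weight $\pm w_1$. It differs from $f^*$, so $n-d+1>m$.

Finally, put $r=\lfloor(m-k)/2\rfloor$. On a suitable open set of width-$r$ parameters, distinct parameters give distinct functions. If $n<r(d+1)$, invariance of domain yields two such functions $h_1\ne h_2$ that agree on the inputs. Then $f^*+h_1-h_2$ contradicts the guarantee. ∎

**Proposition 2 (where the optimistic sample size is a lower bound).** Let $n<k(d+1)$.

(i) For almost all inputs, $f^*$ has no local recovery guarantee.

(ii) For all inputs and all $\theta^*\in\mathcal M_{f^*}$, there is a path $\theta(s)$ through $\theta(0)=\theta^*$ whose training residuals are $O(s^2)$, while $\sup_{\|x\|\le1}|f_{\theta(s)}(x)-f^*(x)|\ge c|s|$ for some $c>0$ and all small $s$.

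*Proof.* By Lemma 2 we may work at $\theta^\circ$. For almost all inputs, Proposition 1(ii) shows that the nearby interpolants form a manifold of dimension $k(d+1)-n>0$. This proves (i). For (ii), move along a nonzero vector in the kernel of the sampled Jacobian. The derivative of $f_\theta$ in that direction is a nonzero analytic function by Proposition 1(i). ∎

### 3.3 Certificates

A linear combination of samples defines a tanh network whose variable is the weight. We ask that this network have strict local minima of value zero at the target weights.

**Definition 2 (certificate).** A *certificate of size $n$* for $w_1,\dots,w_k$ is a function
$$g(w)=\sum_{j=1}^n\lambda_j\tanh(w^\top x_j)$$
such that

(a) $g(w_i)=0$, $\nabla g(w_i)=0$ and $\nabla^2g(w_i)\succ0$ for all $i$;

(b) the $k\times n$ matrix $[\tanh(w_i^\top x_j)]$ has rank $k$.

A certificate for a list of vectors is also one for every sublist. Certificates are preserved by invertible linear changes of the variable $w$.

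**Lemma 3 (certificates give local recovery).** The inputs of a certificate give a local recovery guarantee at every width $m\ge k$. For $m=k$, the guarantee holds at $\theta^\circ$.

*Proof.* Obtain $\theta^*$ by splitting target neurons into copies with positive output weights, as in the splitting embedding of Y. Zhang et al. (2021). Let neuron $l$ be a copy of neuron $i(l)$. Every interpolant satisfies
$$0=\sum_j\lambda_j\big(f_\theta(x_j)-f^*(x_j)\big)=\sum_{l=1}^m a_l'\,g(w_l').$$
Near $\theta^*$ we have $a_l'>0$ and $g(w_l')\ge0$, with equality only if $w_l'=w_{i(l)}$. Hence $w'_l=w_{i(l)}$ for all $l$. Condition (b) now gives $\sum_{l:\,i(l)=i}a_l'=a_i$ for all $i$. ∎

## 4 Upper bounds of local sample sizes

### 4.1 Linearly independent weights

**Proposition 3 (certificate of size $d+3$).** Every linearly independent list in $\mathbb R^d$, $d\ge2$, has a certificate of size $d+3$.

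*Proof.* It suffices to construct a certificate for one basis of $\mathbb R^d$. We first allow a constant term and a linear term, and replace them by neurons at the end.

*Step 1: reduction to one variable.* For $0<y<1$, set
$$\omega(y)=\log\frac{1+\sqrt{1-y}}{\sqrt y},\qquad \psi(y)=\sqrt{1-y}-y\,\omega(y).$$
Direct calculation gives
$$\tanh\omega(y)=\sqrt{1-y},\quad \tanh'\omega(y)=y,\quad\psi'=-\omega,\quad\psi''(y)=\frac1{2y\sqrt{1-y}}=-\frac1{\tanh''\omega(y)}.$$

Let $r=d-1$. Take $c_j>0$ and $\tau_j>1$ for $j\in[r]$, and small $\varepsilon,\delta>0$. For $0<t<1$, define
$$y_j(t)=\varepsilon(\tau_j-t),\quad\mu_j=c_j/\varepsilon\quad(j\in[r]),\qquad y_d(t)=\delta t,\quad\mu_d=1/\delta.$$
With $\ell=(-c_1,\dots,-c_r,1)$ and $b=(c_1\tau_1,\dots,c_r\tau_r,0)$, we have $\mu_jy_j(t)=t\ell_j+b_j$ for all $j\in[d]$. Put $z(t)=(\omega(y_j(t)))_{j=1}^d$ and
$$G(z)=b^\top z+\tanh(\ell^\top z)-\sum_{j=1}^d\mu_j\tanh z_j,\qquad H(t)=\psi(t)-\sum_{j=1}^d\mu_j\psi(y_j(t)).$$

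We claim that
$$H'(t)=0,\ H''(t)>0\quad\Longrightarrow\quad G(z(t))=H(t),\ \ \nabla G(z(t))=0,\ \ \nabla^2G(z(t))\succ0.\tag{1}$$
Since $H'(t)=\ell^\top z(t)-\omega(t)$, the hypothesis gives $\ell^\top z(t)=\omega(t)$. Thus $\partial_jG(z(t))=b_j+t\ell_j-\mu_jy_j(t)=0$. Substituting $\tanh\omega(y)=\psi(y)+y\omega(y)$ gives $G(z(t))=H(t)$. The Hessian is $\Delta-\ell\ell^\top/\psi''(t)$, where $\Delta=\operatorname{diag}(\mu_j/\psi''(y_j(t)))\succ0$. It is positive definite because
$$\ell^\top\Delta^{-1}\ell=\psi''(t)-H''(t)<\psi''(t).$$

*Step 2: $d$ minima of equal height.* We have
$$2H''(t)=\frac1{t\sqrt{1-t}}-\frac1{t\sqrt{1-\delta t}}-\sum_{j=1}^r\frac{c_j}{(\tau_j-t)\sqrt{1-\varepsilon(\tau_j-t)}}.\tag{2}$$
This expression extends analytically to $\varepsilon=\delta=0$. The elementary integral $(1-t)^{-1/2}=\frac1\pi\int_1^\infty\frac{d\tau}{\sqrt{\tau-1}\,(\tau-t)}$ implies
$$\frac1{t\sqrt{1-t}}-\frac1t=\int_1^\infty\frac1{\tau-t}\,\frac{d\tau}{\pi\tau\sqrt{\tau-1}}.$$
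Substitute $\xi=1/(\tau-\frac12)$ and $\xi_j=1/(\tau_j-\frac12)$. At $\varepsilon=\delta=0$, the Taylor series of (2) becomes
$$\sum_{q\ge0}\Big(\int\xi^q\,d\nu(\xi)-\sum_{j=1}^r(c_j\xi_j)\,\xi_j^q\Big)\big(t-\tfrac12\big)^q,\tag{3}$$
where $\nu$ is a finite measure with positive density on $(0,2)$.

The $r$-point Gaussian quadrature of $\nu$ has distinct nodes in $(0,2)$ and positive weights, and is exact up to degree $2r-1$ (Szegő, 1975). Take these nodes as the $\xi_j$ and these weights as the $c_j\xi_j$. Then the coefficients of (3) vanish for $q<2r$. The coefficient for $q=2r$ equals $\int\prod_j(\xi-\xi_j)^2d\nu>0$. The Jacobian of the first $2r$ coefficients with respect to the weights and nodes is a confluent Vandermonde matrix with rescaled columns, so it is invertible.

For $t_1,\dots,t_d$ near $\frac12$, consider the divided differences of $H$ of orders $2,\dots,2d-1$ on the initial segments of
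$$t_1,t_1,t_2,t_2,\dots,t_d,t_d.$$
By the Hermite–Genocchi formula (de Boor, 2005), a difference of order $q$ is the average of $H^{(q)}/q!$ over convex combinations of its nodes. These $2r$ differences therefore depend only on (2). They are smooth in all parameters, including at $\varepsilon=\delta=0$ and $t_1=\dots=t_d=\frac12$. At that point they are nonzero constant multiples of the first $2r$ coefficients of (3).

The implicit function theorem gives continuous functions $c_j,\tau_j$ of $(\varepsilon,\delta,t_1,\dots,t_d)$ for which all these differences vanish. We restrict to a small closed box on which $c_j>0$, the $\tau_j>1$ are distinct, $\varepsilon\tau_j<1$, and $H^{(2d)}>0$ on an interval containing all the $t_i$. Fix distinct $t_i$ in this box. For $\varepsilon,\delta>0$, Newton's interpolation formula gives
$$H(t)=H(t_1)+H'(t_1)(t-t_1)+Q(t)\prod_{i=1}^d(t-t_i)^2,\qquad Q>0\text{ on that interval}.$$

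It remains to remove the slope. Uniformly on the box,
$$H'(t_1)=\tfrac12\log\tfrac1\delta-\tfrac12\Big(\sum_jc_j\Big)\log\tfrac1\varepsilon+O(1).$$
For any small $\delta_0$, this is negative at $\delta=\delta_0$ if $\varepsilon$ is small enough. For that $\varepsilon$, it tends to $+\infty$ as $\delta\to0$. So $H'(t_1)=0$ along a sequence of positive pairs $(\varepsilon,\delta)\to(0,0)$. Along this sequence, (1) shows that $G-H(t_1)$ satisfies Definition 2(a) at $z(t_1),\dots,z(t_d)$.

*Step 3: the points $z(t_i)$ eventually form a basis.* Otherwise, along a subsequence, there are unit vectors $v\to\bar v$ orthogonal to all of them. We have
$$z_j(t)=\tfrac12\log\frac4{\varepsilon(\tau_j-t)}+o(1)\quad(j\in[r]),\qquad z_d(t)=\tfrac12\log\frac4{\delta t}+o(1).$$
Take differences between the points and pass to the limit. With the limiting $\tau_j$, the function $\bar v_d\log t+\sum_{j\le r}\bar v_j\log(\tau_j-t)$ takes the same value at all $t_i$. By Rolle's theorem, its derivative has $r$ distinct zeros $\eta_j\in(0,1)$. The derivative is a nonzero rational function, so
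$$\frac{\bar v_d}t+\sum_{j\le r}\frac{\bar v_j}{t-\tau_j}=\frac\kappa t\prod_{j\le r}\frac{t-\eta_j}{t-\tau_j},\qquad\kappa=\sum_{j\le d}\bar v_j\ne0.$$
The residue at $0$ gives $\bar v_d/\kappa=\prod_j\eta_j/\tau_j\in(0,1)$. Thus $\bar v_d$ and $\sum_{j\le r}\bar v_j$ are nonzero and have the same sign. It follows that
$$v^\top z(t_1)=\tfrac12\Big(\sum_{j\le r}v_j\Big)\log\tfrac1\varepsilon+\tfrac12v_d\log\tfrac1\delta+O(1)$$
is unbounded, a contradiction. Fix $(\varepsilon,\delta)$ in the sequence so that the points form a basis.

*Step 4: the rank condition.* We show that $1,\tanh z_1,\dots,\tanh z_r$ are linearly independent on these $d$ points. For $j\in[r]$ we have $\tanh z_j(t)=\sqrt{\varepsilon(t+\rho_j)}$, where the numbers $\rho_j=1/\varepsilon-\tau_j$ are positive and distinct. By Rolle's theorem, a dependence would make $[(\eta_i+\rho_j)^{-1/2}]_{i,j\le r}$ singular for some distinct $\eta_i>0$. However, $y^{-1/2}=\int_0^\infty e^{-ys}(\pi s)^{-1/2}ds$, so the integral Cauchy–Binet formula expresses its determinant as
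$$\int_{0<s_1<\dots<s_r}\det[e^{-\eta_is_l}]\,\det[e^{-\rho_js_l}]\prod_l\frac{ds_l}{\sqrt{\pi s_l}}.$$
A nontrivial combination of $r$ distinct real exponentials has fewer than $r$ real zeros. Both determinants in the integrand therefore have constant nonzero sign, and the integral is nonzero.

*Step 5: replacement by neurons.* Write $G-H(t_1)=\lambda_0^\top\phi$, where
$$\phi(z)=\big(1,\ b^\top z,\ \tanh(\ell^\top z),\ \tanh z_1,\dots,\tanh z_d\big).$$
Let $\Psi$ send $(\lambda,z^{(1)},\dots,z^{(d)})$ to the values and gradients of $\lambda^\top\phi$ at the points $z^{(i)}$. It vanishes at $(\lambda_0,z(t_1),\dots,z(t_d))$, and its derivative there is surjective. Indeed, varying $\lambda$ changes the values arbitrarily by Step 4. Varying the points changes the gradients arbitrarily, because the Hessians are invertible, and leaves the values unchanged to first order.

Define $\phi_R$ by replacing the first two entries of $\phi$ with $\tanh(Rz_1)$ and $R\tanh(b^\top z/R)$. Since $z_1(t_i)>0$, we have $\phi_R\to\phi$ in $C^2$ near each point. For large $R$, Lemma 1 gives nearby coefficients $\lambda$ and nearby points at which $\lambda^\top\phi_R$ and its gradient vanish. Positive definiteness, the rank condition and the basis property all persist. Thus $\lambda^\top\phi_R$ is a certificate of size $d+3$. ∎

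### 4.2 Gluing certificates

For $k>d$, we make each of several certificates act only near a hyperplane, and then add them. A single piece need not have a definite Hessian, provided that the pieces acting at a given weight together control every direction.

**Definition 3 (patch).** A *patch of dimension $p\ge1$* for $w_1,\dots,w_k$ is a triple $(I,u,T)$ such that

- $I\subset[k]$ indexes linearly independent weights;
- $u\in\mathbb R^d$ satisfies $u^\top w_i=0$ exactly when $i\in I$;
- $T:\mathbb R^d\to\mathbb R^p$ is linear and sends each $w_i$, $i\in I$, to a standard basis vector.

**Proposition 4 (gluing).** Let $(I_\gamma,u_\gamma,T_\gamma)$ be finitely many patches of dimensions $p_\gamma$, and put $\Gamma_i=\{\gamma:i\in I_\gamma\}$. Suppose that for each $i\in[k]$:

(G1) only $v=0$ satisfies $u_\gamma^\top v=0$ and $T_\gamma v=0$ for all $\gamma\in\Gamma_i$;

(G2) some $\gamma\in\Gamma_i$ satisfies $T_\gamma w_i\ne T_\gamma w_{i'}$ for all $i'\in I_\gamma\setminus\{i\}$.

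Then the weights have a certificate of size $\sum_\gamma(p_\gamma+5)$.

*Proof.* View $\mathbb R^{p_\gamma}$ as the subspace of $\mathbb R^{p_\gamma+1}$ with last coordinate zero. By Proposition 3, the standard basis of $\mathbb R^{p_\gamma+1}$ has a certificate
$$h_\gamma(z)=\sum_{j=1}^{p_\gamma+4}\lambda_{\gamma j}\tanh(\xi_{\gamma j}^\top z).$$
Discard any term with $\xi_{\gamma j}=0$. Choose $\zeta_\gamma\in\mathbb R^{p_\gamma+1}$ with nonzero last coordinate such that all the signs $s_{\gamma j}=\operatorname{sign}(\xi_{\gamma j}^\top\zeta_\gamma)$ are nonzero.

Our unknowns are the coefficients $\lambda_{\gamma j}$, near their original values, and matrices $A_\gamma\in\mathbb R^{(p_\gamma+1)\times d}$ near $T_\gamma$. From now on, $h_\gamma$ uses these variable coefficients. Define
$$E_\gamma=A_\gamma+R\,\zeta_\gamma u_\gamma^\top,\qquad\varphi_{\gamma j}(w)=\tanh(\xi_{\gamma j}^\top E_\gamma w)-s_{\gamma j}\tanh(\sqrt R\,u_\gamma^\top w),$$
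and let $g=\sum_{\gamma,j}\lambda_{\gamma j}\varphi_{\gamma j}$. This network has at most the stated size.

If $i\notin I_\gamma$, the two terms of $\varphi_{\gamma j}$ saturate near $w_i$ and their limits cancel. Hence $\varphi_{\gamma j}$ and its first two derivatives at $w_i$ tend to zero as $R\to\infty$. If $i\in I_\gamma$, then $E_\gamma w_i=A_\gamma w_i$. Put $\kappa_\gamma=\sum_js_{\gamma j}\lambda_{\gamma j}$. Since $\tanh0=\tanh''0=0$, we obtain, uniformly in the unknowns,
$$\begin{aligned}
g(w_i)&=\sum_{\gamma\in\Gamma_i}h_\gamma(A_\gamma w_i)+o(1),\\
\nabla g(w_i)&=\sum_{\gamma\in\Gamma_i}E_\gamma^\top\nabla h_\gamma(A_\gamma w_i)+r_i,\qquad r_i=-\sqrt R\sum_{\gamma\in\Gamma_i}\kappa_\gamma u_\gamma+o(1),\\
\nabla^2g(w_i)&=\sum_{\gamma\in\Gamma_i}E_\gamma^\top\nabla^2h_\gamma(A_\gamma w_i)E_\gamma+o(1).
\end{aligned}\tag{4}$$

Let $\mathbf E_i$ be the matrix obtained by stacking the $E_\gamma$ with $\gamma\in\Gamma_i$. We claim that there are constants $c,C>0$ such that, for large $R$ and all $A_\gamma$ in fixed small neighborhoods of $T_\gamma$,
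$$\|\mathbf E_iv\|\ge c\|v\|,\qquad R\,|u_\gamma^\top v|\le C\|\mathbf E_iv\|\qquad(v\in\mathbb R^d,\ \gamma\in\Gamma_i).\tag{5}$$
If the first inequality failed, there would be sequences $R\to\infty$, $A_\gamma\to T_\gamma$ and unit vectors $v\to\bar v$ with $E_\gamma v\to0$ for all $\gamma\in\Gamma_i$. The last coordinate of $E_\gamma v$ shows that $Ru_\gamma^\top v\to0$. Then $u_\gamma^\top\bar v=0$ and $T_\gamma\bar v=0$, contrary to (G1). The second inequality follows from the first and from $R(u_\gamma^\top v)\zeta_\gamma=E_\gamma v-A_\gamma v$.

By (5), $|r_i^\top v|\le o(1)\|\mathbf E_iv\|$ for all $v$. Take $v=(\mathbf E_i^\top\mathbf E_i)^{-1}r_i$ and $\eta_i=\mathbf E_iv$. Then $\mathbf E_i^\top\eta_i=r_i$ and $\|\eta_i\|^2=r_i^\top v\le o(1)\|\eta_i\|$. So $\eta_i$, which is continuous in the unknowns, tends to zero uniformly. Denote its blocks by $\eta_{i\gamma}$, and consider the system
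$$g(w_i)=0\quad(i\in[k]),\qquad\nabla h_\gamma(A_\gamma w_i)+\eta_{i\gamma}=0\quad(i\in[k],\ \gamma\in\Gamma_i).\tag{6}$$
By (4), every solution has $g(w_i)=0$ and $\nabla g(w_i)=0$.

As $R\to\infty$, the left sides of (6) converge uniformly to $\sum_{\gamma\in\Gamma_i}h_\gamma(A_\gamma w_i)$ and $\nabla h_\gamma(A_\gamma w_i)$. These vanish at the original coefficients and $A_\gamma=T_\gamma$. The derivative there is surjective for the following two reasons.

- The vectors $A_\gamma w_i$, $i\in I_\gamma$, can be varied independently. This changes the gradient equations arbitrarily and leaves the value equations unchanged to first order.
- By Definition 2(b), we can vary the coefficients of $h_\gamma$ so as to change its value at just one standard basis vector. By (G2), we can thus change any one value equation without changing the other value equations.

Lemma 1 now gives solutions of (6) for large $R$ that converge to the original point. Their Hessians $\nabla^2g(w_i)$ are positive definite by (4) and (5).

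Finally, $[\varphi_{\gamma j}(w_i)]$ converges to the derivative of the limiting value equations with respect to the coefficients, which has rank $k$. Its columns are linear combinations of the columns of the matrix in Definition 2(b). That matrix therefore has rank $k$ for large $R$. ∎

**Corollary 1 (separated groups).** Suppose the weights can be partitioned into $r$ linearly independent groups, none of whose spans contains a weight from another group. Then they have a certificate of size at most $r(d+4)$.

*Proof.* For $r=1$, use Proposition 3. Otherwise, choose for each group a vector $u$ orthogonal to that group and to no other weight. Extend the group to a basis of $u^\perp$, and let $T$ send this basis to the standard basis of $\mathbb R^{d-1}$. These patches satisfy (G1) and (G2). ∎

### 4.3 Local sample size estimates

**Theorem 2 (local sample sizes for two-layer tanh networks).** Let the target weights be in general position. For every $m\ge k$,
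$$\begin{aligned}
d+1&\le N^{\rm loc}_m(f^*)\le d+3&&\text{if }k\le d,\\
k+1&\le N^{\rm loc}_m(f^*)\le k+6\sqrt k+\frac{7k}{d-1}+7&&\text{if }k>d.
\end{aligned}$$
In particular, $N^{\rm loc}_m(f^*)=(1+O(d^{-1/2}))\max(k,d)$ with an absolute implied constant. One dataset achieves the upper bound for all $m$.

*Proof.* The lower bounds come from Theorem 1. By Lemma 3, it suffices to construct certificates, and Proposition 3 does so for $k\le d$.

For $k>d$, we use overlapping patches arranged in a cycle. Put
$$D=d-1,\qquad L=\lceil D/\sqrt{7k}\,\rceil,\qquad P=\lceil kL/D\rceil,\qquad k'=\lfloor PD/L\rfloor.$$
Then $1\le L\le D$, $P>L$ and $k'\ge\max(k,P)$. Add vectors to obtain $k'$ weights in general position, indexed modulo $k'$. For $\gamma$ modulo $P$, define
$$B_\gamma=\mathbb Z\cap\Big[\frac{\gamma k'}P,\frac{(\gamma+1)k'}P\Big),\qquad I_\gamma=B_\gamma\cup\dots\cup B_{\gamma+L-1},\qquad J_\gamma=I_\gamma\setminus B_\gamma.$$
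The blocks $B_\gamma$ are nonempty and partition the indices. Since $D-1<Lk'/P\le D$, each $I_\gamma$ has $D-1$ or $D$ elements.

By general position, some $u_\gamma$ is orthogonal to exactly the weights indexed by $I_\gamma$. Extend these weights to a basis of $u_\gamma^\perp$ by adding at most one vector. Let $T_\gamma$ send all the weights of $J_\gamma$ to one standard basis vector of $\mathbb R^{|B_\gamma|+2}$, and the remaining members of the basis to distinct other standard basis vectors. Each index $i$ then satisfies (G2), using the $\gamma$ with $i\in B_\gamma$. Moreover,
$$u_\gamma^\perp\cap\ker T_\gamma\subset\operatorname{span}\{w_j:j\in J_\gamma\}.$$

To check (G1), let $i\in B_\beta$. A vector $v$ as in (G1) has an expansion in the weights of $J_\gamma$ for each $\gamma=\beta-L+1,\dots,\beta$. Consecutive expansions coincide, because $J_{\gamma-1}\cup J_\gamma\subset I_\gamma$ indexes an independent set. Their common support lies in all these $J_\gamma$. In particular, it lies in $I_{\beta-L+1}=B_{\beta-L+1}\cup\dots\cup B_\beta$. But it misses each of these blocks, since $J_\gamma\cap B_\gamma=\emptyset$. Hence $v=0$.

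Proposition 4 gives a certificate of size
$$k'+7P\le k+\frac DL+\frac{7kL}D+7\le k+2\sqrt{7k}+\frac{7k}D+7,$$
and $2\sqrt7<6$. ∎

**The cost of connections.** Y. Zhang et al. (2024) find that superfluous connections greatly increase the optimistic sample size. We revisit their comparison. Consider two-layer tanh convolutional networks (CNNs) on $h\times h$ images, with $s\times s$ kernels, stride one and a free output weight for each neuron. Each kernel occupies $V=(h+1-s)^2$ positions. Definition 1 applies to these models unchanged.

**Corollary 2 (local sample sizes across architectures).** Let $f^*$ be a CNN with $r$ pairwise nonproportional kernels, with all kernel entries and all output weights nonzero. Its local sample size lies between $rV$ and $r(h^2+4)$ in each of the following models: the $r$-kernel CNN, the $r$-kernel CNN without weight sharing, and every fully-connected network of width $m\ge rV$.

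*Proof.* Identify weight arrays with polynomials in two variables $X,Y$. The weights belonging to kernel $l$ are $X^iY^jK_l$ with $0\le i,j\le h-s$. Here $K_l$ has a nonzero constant term and degree $s-1$ in each variable. These weights are linearly independent.

If their span contains a weight belonging to kernel $l'$, then $K_l$ divides a monomial multiple of $K_{l'}$. Since $K_l$ is coprime to every monomial, it divides $K_{l'}$. By degrees the two kernels are proportional, so $l=l'$. Corollary 1 and Lemma 3 now give the upper bound for fully-connected networks. Both CNNs are submodels of the network of width $rV$ and inherit the guarantee.

In each model, every representation of $f^*$ contains all $rV$ target neurons up to sign, with free output weights. If $n<rV$, a nonzero combination of these neurons vanishes on the inputs. Adding small multiples of it rules out local recovery. ∎

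| Model | Optimistic sample size | Local sample size |
|---|---|---|
| CNN | $685r$ | between $676r$ and $788r$ |
| CNN without weight sharing | $6760r$ | between $676r$ and $788r$ |
| Fully-connected network | $530660r$ | between $676r$ and $788r$ |

*Table 1: Sample sizes for the targets of Corollary 2 with $h=28$ and $s=3$. The middle column is from Y. Zhang et al. (2024).*

## 5 Global sample sizes

We now take $m=k$ and exclude distant interpolants, with no bound on their parameters. Samples on a line will determine the output weights. Samples attached to a hyperplane arrangement will force the input weights close to their true values. A certificate will then finish the proof.

### 5.1 Theoretical preparation

The first lemma is a special case of the dimension count of Sontag (2002) and Amir et al. (2023).

**Lemma 4 (samples on a line).** For every nonzero $e\in\mathbb R^d$, there are $2k+1$ points of $\mathbb Re$ such that every width-$k$ network agreeing with $f^*$ at these points agrees with it on all of $\mathbb Re$.

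*Proof.* The difference at $\alpha e$ is an analytic function $F(\vartheta,\alpha)$ of $\alpha$ and $\vartheta=(a_l',w_l'^\top e)_l\in\mathbb R^{2k}$. If $F(\vartheta,\cdot)\not\equiv0$, each of its zeros is a simple zero of some $\partial_\alpha^jF(\vartheta,\cdot)$. By the implicit function theorem, all such zeros are covered by countably many smooth graphs $\alpha=\alpha(\vartheta)$. The unsuitable tuples in $\mathbb R^{2k+1}$ are therefore covered by countably many smooth images of open subsets of $\mathbb R^{2k}$. They form a null set. ∎

**Lemma 5 (hyperplanes that locate the weights).** Let the weights be in general position, let $\emptyset\ne J\subset[k]$, and put $q=\lfloor d/2\rfloor$. There is a list $\mathcal U$ of $(d+2)\lceil|J|/q\rceil$ vectors such that:

(i) each $w_i$ with $i\in J$ is orthogonal to exactly $d$ members, and each $w_i$ with $i\notin J$ to none;

(ii) a nonzero vector parallel to no $w_i$, $i\in J$, is orthogonal to at most $d-1$ members;

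(iii) for each $j\in J$, there are two members $u$ whose sets $\{i:u^\top w_i=0\}$ differ exactly by $j$.

*Proof.* Partition $J$ into $\lceil|J|/q\rceil$ groups of size at most $q$. Write $W_I=\operatorname{span}\{w_i:i\in I\}$. For each group $I$, list $W_{I\setminus\{j\}}$ twice for every $j\in I$, and list $W_I$ another $d+2-2|I|\ge2$ times. Call the resulting subspaces $L_1,L_2,\dots$.

Choose $u_h\in L_h^\perp$ successively. At step $h$, consider all intersections of a space $E$, either $\mathbb R^d$ or the span of some weights, with any subfamily of the earlier hyperplanes $u_{h'}^\perp$. Require that $u_h$ be orthogonal to such an intersection only if the intersection lies in $L_h$. This excludes finitely many proper subspaces of $L_h^\perp$, so the choice is possible.

Call an incidence $u_h^\top v=0$ *forced* if $v\in L_h$, and *accidental* otherwise. A nonzero $v\in E$ has at most $\dim E-1$ accidental incidences. Indeed, intersecting $E$ with the corresponding hyperplanes in order lowers the dimension each time, while retaining $v$.

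If $v\ne0$ lies in no group span, all its incidences are accidental, so there are at most $d-1$. Otherwise it lies in exactly one group span $W_I$, because any two groups together are independent. Suppose its expansion there has $s$ nonzero coefficients. It then has $d+2-2s$ forced incidences and at most $s-1$ accidental ones. The total is $d$ if $s=1$, and at most $d-1$ if $s\ge2$.

Finally, a weight has no accidental incidence, and by general position it lies in no group span other than its own. This completes (i) and (ii). The members chosen for $W_I$ and $W_{I\setminus\{j\}}$ give (iii). ∎

### 5.2 Global sample size estimates

**Theorem 3 (global sample sizes for two-layer tanh networks).** If the target weights are in general position, then
$$k+d\le N^{\rm glob}_k(f^*)\le18k+5d+13.$$

*Proof.* The lower bound comes from Theorem 1.

For the upper bound, choose $e$ so that the numbers $t_i=w_i^\top e$ have distinct nonzero absolute values and the numbers $\beta_i=a_i\tanh|t_i|$ are distinct. By Proposition 1(i), this excludes only the zero sets of finitely many nonzero analytic functions. Let $J_\pm=\{i:\pm t_i>0\}$, and let $\mathcal U_\pm$ be the corresponding lists from Lemma 5, with an empty list for an empty set. We use three groups of inputs:

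1. the $2k+1$ points of Lemma 4;
2. the points $e+Ru$ and $e-Ru$ for every $u$ in $\mathcal U_+$ or $\mathcal U_-$;
3. the inputs of a fixed certificate.

Since $(d+2)/q\le5$, the second group has at most $2(d+2)(k/q+2)\le10k+4d+8$ points. By Corollary 1, the third needs at most $(d+4)\lceil k/(d-1)\rceil\le6k+d+4$. The total is at most $18k+5d+13$.

Suppose that, along a sequence $R\to\infty$, there are interpolants $\theta_R\notin\mathcal M_{f^*}$. They agree with $f^*$ on $\mathbb Re$. Apply Proposition 1(i) in dimension one. After permuting neurons and changing signs, their output weights are $a_i$, and their input weights $w_i^R$ satisfy $e^\top w_i^R=t_i$. In particular, $\|w_i^R\|$ is bounded away from zero. Pass to a subsequence on which $w_i^R/\|w_i^R\|\to v_i$ for all $i$.

We use the identity
$$\frac{\tanh(t+s)+\tanh(t-s)}2=\rho(t,s)\tanh t,\qquad\rho(t,s)=\frac{\cosh2t+1}{\cosh2t+\cosh2s}.$$
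Here $0<\rho\le1$, $\rho(t,0)=1$, and $\rho(t,s)\to0$ as $|s|\to\infty$. Averaging the interpolation conditions at $e\pm Ru$ gives
$$\sum_i\operatorname{sign}(t_i)\,\beta_i\,\rho(t_i,Ru^\top w_i^R)=\sum_i\operatorname{sign}(t_i)\,\beta_i\,\rho(t_i,Ru^\top w_i).$$

Let $u\in\mathcal U_+$. On the left, the terms with $i\in J_-$ are negative, and those with $u^\top v_i\ne0$ tend to zero. On the right, the terms with $i\in J_-$ tend to zero by Lemma 5(i). Therefore
$$\sum_{i\in J_+:\ u^\top v_i=0}\beta_i\ \ge\sum_{i\in J_+:\ u^\top w_i=0}\beta_i.\tag{7}$$
Sum over $\mathcal U_+$. By Lemma 5(i) and (ii), the right sides add up to $d\sum_{i\in J_+}\beta_i$, and the left sides to at most that amount. So every inequality (7) is an equality, and each $v_i$ with $i\in J_+$ is parallel to some $w_{\pi(i)}$ with $\pi(i)\in J_+$.

Subtracting the two equalities provided by Lemma 5(iii) gives
$$\sum_{i:\,\pi(i)=j}\beta_i=\beta_j\qquad(j\in J_+).$$
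Thus $\pi$ is onto, and hence a permutation of $J_+$. It is the identity because the $\beta_i$ are distinct. The same argument, with signs reversed, applies to $J_-$.

We conclude that $w_i^R\to t_iv_i/(e^\top v_i)=w_i$ for every $i$, so $\theta_R\to\theta^\circ$. Each $\theta_R$ interpolates the third group of inputs, which does not depend on $R$. Lemma 3 then gives $\theta_R\in\mathcal M_{f^*}$ for large $R$, a contradiction. ∎

**Corollary 3 (LLR is not necessary for recovery).** Let $m=k=d$, and let the target weights be linearly independent. Then $f^*$ has no LLR-guarantee at overparameterization. It has a local recovery guarantee at overparameterization for every $d\ge2$, and a global one for every $d\ge23$.

*Proof.* By Proposition 1(iii), the optimistic sample size is $d(d+1)=M$. Theorem 2 gives $N^{\rm loc}_m(f^*)\le d+3<M$ for $d\ge2$. Theorem 3 gives $N^{\rm glob}_m(f^*)\le23d+13<M$ for $d\ge23$. ∎

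**Remark 2 (role of width).** The local bounds hold at every width, but the global upper bound cannot. For $m\ge2k$, Theorem 1 shows that global recovery requires $\Omega(md)$ samples, however they are chosen. This matches the known upper bound $M+1$ up to a constant factor.

## 6 Conclusion

For two-layer tanh targets in general position, the best possible sample size for local recovery is asymptotically $\max(k,d)$. The optimistic sample size can therefore be improved by a factor of about $\min(k,d)$, and by no more. At the width of the target, global recovery costs only a constant factor more than local recovery. The saving comes from the curvature of the model, which linearization discards.

These results concern what is possible in principle. Our inputs depend on the target and may have very large norm. By Proposition 2, the optimistic sample size remains a valid lower bound for random inputs with a density and for Lipschitz-stable recovery.

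Three questions remain open: (i) which of $d+1$, $d+2$ and $d+3$ is the local sample size when $2\le k\le d$; (ii) how the global sample size grows when the model has only a few spare neurons; (iii) whether similar savings hold with bounded inputs, with biases, or in deeper networks.
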